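# A strongly quasi-polynomial algorithm for minimizing convex quadratic functions on the convex hull of a point set, and for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A deterministic algorithm is described that finds an exact minimizer of a convex quadratic function on the convex hull of $m$ points in $R^n$ with $m^{O(\log m)}+O(mn(m+n))$ arithmetic operations and comparisons. The bound holds for arbitrary real data. More generally, a linear complementarity problem with a positive semidefinite matrix of order $\nu$ is solved with $\nu^{O(\log\nu)}$ operations. This covers all linear and convex quadratic programs. For rational data, the computation can be arranged so that all numbers have polynomial length. The method searches recursively for the orders of magnitude of the components of the solution, and it learns from its failures which orders of magnitude can occur.

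**Keywords** Nearest point in a polytope · Barycentric coordinates · Linear programming · Linear complementarity · Strongly quasi-polynomial algorithms

## 1 Formulation of the problem

Suppose we are given points $z^1,\dots,z^m\in R^n$, written as the columns of a matrix $Z$, and a convex quadratic function $f$. We want an exact solution of

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{co}\{z^1,\dots,z^m\}.\tag{1}$$

In barycentric coordinates this reads

$$\text{minimize } f(Z\alpha)\quad\text{subject to } \alpha\ge0,\ \ \sum_{i=1}^m\alpha_i=1.\tag{2}$$

For strictly convex $f$, Botkin and Stoer (2005) solve (2) by a recursive gradient projection method. They prove its finiteness by counting the faces of the simplex, whose number is exponential, but they observe much shorter running times. We ask what can be guaranteed in terms of $m$ and $n$ alone. By an *operation* we mean an addition, subtraction, multiplication, division or comparison of real numbers.

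The question contains the corresponding one for linear programming (De Loera et al. 2020), where a polynomial bound would solve the ninth problem of Smale (1998). The operation counts of the known polynomial-time methods depend on the length of the data (Kozlov et al. 1979), or at least on the constraint matrix (Tardos 1986; Vavasis and Ye 1996). Strongly polynomial bounds are available for special classes of programs; see Dadush et al. (2026). Wolfe's finite method for the nearest point problem can take exponentially many steps (De Loera et al. 2020; Disser and Mosis 2026).

For linear programs with $n$ variables and $m$ constraints, the best data-independent deterministic bound known to us is $n^{(1/2+o(1))n}m$ (Chan 2018). Randomized methods achieve $\exp(O(\sqrt{n\log n}))$ times a polynomial (Kalai 1992; Matoušek et al. 1996; for nearest points, Gärtner 1995).

We obtain a deterministic quasi-polynomial bound. It is convenient to treat the linear complementarity problem

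$$s=M\alpha+h,\qquad \alpha\ge0,\quad s\ge0,\quad\langle\alpha,s\rangle=0,\tag{3}$$

where the $\nu\times\nu$ matrix $M$ is positive semidefinite but not necessarily symmetric. The Kuhn–Tucker conditions for minimizing a convex function $\frac12\alpha^TQ\alpha+\langle c,\alpha\rangle$ subject to $A\alpha\ge d$, $\alpha\ge0$ have this form, with

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad h=\begin{pmatrix}c\\-d\end{pmatrix}.\tag{4}$$

Problem (2) leads to $\nu=m+2$. Our main result, Theorem 2, is that (3) can be solved with $\nu^{O(\log\nu)}$ operations.

Until section 5, $M$ is positive definite. Then (3) has a unique solution $(\alpha^*,s^*)$ (Cottle et al. 1992, section 3.1). For $h=0$ this solution is zero, so let $h\ne0$. Put $N:=2\nu$ and

$$x^*:=(\alpha^*,s^*),\qquad y^*:=(s^*,\alpha^*).$$

These are nonzero nonnegative vectors in $R^N$. It suffices to find an index set $P$ with

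$$\operatorname{supp}x^*\subseteq P,\qquad P\cap\operatorname{supp}y^*=\emptyset.\tag{5}$$

Indeed, with $I:=P\cap\{1,\dots,\nu\}$, the solution is then determined by the nonsingular linear system

$$s=M\alpha+h,\qquad s_i=0\ \ (i\in I),\qquad\alpha_i=0\ \ (i\notin I).\tag{6}$$

Consider the ellipsoid and the cone

$$E:=\{(\alpha,M\alpha+h):\langle\alpha,M\alpha+h\rangle\le0\},\qquad C:=\{y\in R^N:\langle x,y\rangle\le0\text{ for all }x\in E\}.$$

Define

$$M_s:=\tfrac12(M+M^T),\quad\bar\alpha:=-\tfrac12M_s^{-1}h,\quad\bar x:=(\bar\alpha,M\bar\alpha+h),\quad V:=\begin{pmatrix}\mathrm{Id}\\M\end{pmatrix},$$

$$\Sigma:=(\bar\alpha^TM_s\bar\alpha)\,VM_s^{-1}V^T,\qquad H:=\Sigma-\bar x\bar x^T,\qquad y^0:=(M^Th,-h).$$

**Proposition 1** *We have $x^*\in E$, $y^*\in C$ and*

$$C=\{y:\ y^THy\le0,\ \langle\bar x,y\rangle\le0\}.$$

*The matrix $H$ has exactly one negative eigenvalue, and $y^0$ satisfies both inequalities strictly.*

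*Proof* Clearly $x^*\in E$. For $x=(\alpha,s)\in E$,

$$\langle x,y^*\rangle=\langle\alpha,s\rangle-(\alpha-\alpha^*)^TM(\alpha-\alpha^*)\le0,$$

so $y^*\in C$. Completing the square shows that the support function of $E$ is $\langle\bar x,y\rangle+(y^T\Sigma y)^{1/2}$. This gives the formula for $C$. Next, $V^Ty^0=0$ and $\langle\bar x,y^0\rangle=-|h|^2$, which gives the strict inequalities. Finally, $H$ has at most one negative eigenvalue because $\Sigma$ is positive semidefinite. □

The method has three parts.

- Section 2 classifies those indices at which $x^*$ or $y^*$ is nearly largest after a given diagonal scaling. This test plays the role of the basic procedure in the rescaling method of Chubanov (2015).
- Section 3 extends the classification to the whole supports. The recursion descends from the algorithm of Parys (2019) for parity games. Its numerical form, with two weight vectors, sweeps and reweighting, is adapted from the quasi-polynomial algorithm for mean-payoff games of OpenAI (2026), which we cite from memory. We do not claim this scheme as new, and we prove the version that we need. A link between these games and linear programming, in the opposite direction, is given by Allamigeon et al. (2014).
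- Section 4 removes the dependence on the size of the data.

Logarithms are taken to base 2. They serve only as notation and are never evaluated.

## 2 A fast procedure for testing a scaling

A *logarithmic number* is a formal expression $u=\sum_je_j\log g_j$, where the $e_j$ are rational and the $g_j$ are positive numbers already computed. Its *size* is the number of terms plus the total binary length of the $e_j$. Its sign can be found with a number of operations polynomial in its size: clear the denominators of the $e_j$, form $\prod_jg_j^{e_j}$ by repeated squaring, and compare the result with 1.

A *scaled number* has the form $g2^u$, where $g$ has been computed and $u$ is a logarithmic number. Scaled numbers can be multiplied and divided formally, and compared by sign tests. By bisection, a scaled number or a quotient of two logarithmic numbers of modulus at most $2^t$ can be approximated by a rational number within $2^{-t}$. The cost is polynomial in $t$ and the sizes. Any polynomial-time bit computation with such approximations also takes polynomially many operations.

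**Proposition 2** *Let $u_1,\dots,u_N$ be logarithmic numbers. With a number of operations polynomial in $N$ and their sizes, one can find a set $P$ such that, for every $i$,*

(a) *if $x_i^*2^{-u_i}\ge\frac14\max_jx_j^*2^{-u_j}$, then $i\in P$;*

(b) *if $y_i^*2^{u_i}\ge\frac14\max_jy_j^*2^{u_j}$, then $i\notin P$.*

*Proof* Put

$$\Omega:=\operatorname{diag}(2^{u_i}),\qquad\hat C:=\Omega C,\qquad T_i:=\{y\in[0,1]^N:y_i\ge\tfrac14\}.$$

In case (b), a positive multiple of $\Omega y^*$ lies in $T_i\cap\hat C$. In case (a), let $x$ be the multiple of $\Omega^{-1}x^*$ with largest component 1. Then $\langle x,y\rangle\ge1/16$ on $T_i$, while $\langle x,y\rangle\le0$ on $\hat C$. Hence $\operatorname{dist}(T_i,\hat C)\ge1/(16N)$. It is therefore enough to compute these distances within $1/(64N)$, and to put $i$ into $P$ when the result exceeds $1/(32N)$.

We first bring $\hat C$ into a normal form. Apply symmetric elimination with complete pivoting (Bunch and Parlett 1971) to $\hat H:=\Omega^{-1}H\Omega^{-1}$. Let $\mu$ be the largest modulus of an entry of the current Schur complement, and stop if $\mu=0$. If some diagonal entry has modulus at least $\mu/2$, use it as the pivot. Otherwise use a principal $2\times2$ block containing an entry of modulus $\mu$. Such a block has one eigenvalue in $[-3\mu/2,-\mu/2]$ and one in $[\mu/2,3\mu/2]$. In both cases the multipliers have modulus at most 2.

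After a permutation of the indices we obtain $\hat H=\hat L\hat D\hat L^T$. Here $\hat D$ is block diagonal, $\hat L$ is unit lower triangular, and $\|\hat L\|,\|\hat L^{-1}\|\le2^{O(N)}$. The elimination is actually carried out on $H$, with $\Omega$ used only to select the pivots. It yields $H=LDL^T$, and

$$\hat L=\Omega^{-1}L\Omega,\qquad\hat D=\Omega^{-1}D\Omega^{-1}.$$

Thus all entries of $\hat L$ and $\hat D$ are scaled numbers.

By Proposition 1 and the law of inertia, exactly one block of $\hat D$ has a negative eigenvalue, and the other blocks are nonnegative scalars. Let $\mu_0$ be the largest modulus of an entry of that block. After diagonalizing the block we have

$$\mu_0^{-1}y^T\hat Hy=-\eta_1^2+\sum_{j\ge2}d_j\eta_j^2,\qquad\eta=Fy,\tag{7}$$

where the $d_j\ge0$ are scaled numbers and $\|F\|,\|F^{-1}\|\le2^{O(N)}$. For a $2\times2$ block, $\eta_1,\eta_2$ are its coordinates and $d_2=1$. Since the eigenvalues of such a block are well separated, $F$ can be approximated to polynomially many digits at polynomial cost.

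The form (7) is negative at $\Omega y^0$. We choose the sign of the first row of $F$ so that $\eta_1>0$ at this point. The sign can be determined because the entries of $\hat L^T\Omega y^0=\Omega L^Ty^0$ are scaled numbers. For a scalar block it is the sign of one entry. For a $2\times2$ block, $(\eta_1,\eta_2)$ is the image of two entries under a map of bounded condition number, and $|\eta_1|>|\eta_2|$. After division by the larger modulus of the two entries, a bounded number of digits decides the sign.

We claim that

$$\hat C=F^{-1}K(d),\qquad K(d):=\Big\{\eta:\eta_1\ge\Big(\sum_{j\ge2}d_j\eta_j^2\Big)^{1/2}\Big\}.$$

The linear function $\ell(y):=\langle\bar x,\Omega^{-1}y\rangle$ cannot vanish where (7) is negative, and $\ell(\Omega y^0)<0$. So $\ell\le0$ on $F^{-1}K(d)$, and this cone lies in $\hat C$. Any other point $y\in\hat C$ would lie in $-F^{-1}K(d)$ and hence satisfy $\ell(y)=0$. Then $\Sigma\Omega^{-1}y=0$ and $\hat Hy=0$, which puts $y$ into $F^{-1}K(d)$ after all. This proves the claim.

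Now let $\theta=2^{-cN}$ with a large integer constant $c$. Let $d_j'$ be a nonnegative multiple of $\theta^2$ within $\theta^2$ of $d_j$ if $d_j<\theta^{-2}$, and let $d_j':=\theta^{-2}$ otherwise. Take $\eta$ in one of the cones $K(d)$, $K(d')$. Its components with $d_j\ge\theta^{-2}$ have total norm at most $\theta|\eta|$. Setting them to zero and increasing $\eta_1$ by $\theta|\eta|$ gives a point of the other cone.

Choose a rational $F'$ with $\|F-F'\|\le\theta$, and put $C':=F'^{-1}K(d')$. Each point $y$ of either $\hat C$ or $C'$ is then within $2^{O(N)}\theta|y|$ of the other cone. Projection onto a convex cone does not increase the norm. Thus, for large $c$,

$$|\operatorname{dist}(T_i,\hat C)-\operatorname{dist}(T_i,C')|\le1/(128N).$$

The last distance is the minimum of $|F'^{-1}\eta-y|$ over $y\in T_i$ and $\eta\in K(d')$, $|\eta|\le2^{O(N)}$. This is a convex program with rational data of length polynomial in $N$. Its feasible set has a membership test and a known inscribed ball of radius $2^{-O(N)}$. The ellipsoid method finds the minimum of such a program within $1/(128N)$ in polynomial time (Grötschel et al. 1988, section 4.3). □

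## 3 A recursive procedure for separating the supports

In this section $a,b\in(R\cup\{-\infty\})^N$ are unknown vectors, each with at least one finite component. For $u\in R^N$ and $\Delta\ge0$ put

$$\mathcal A(u,\Delta):=\{i:a_i-u_i\ge\max(a-u)-\Delta\},$$

$$\mathcal B(u,\Delta):=\{i:b_i+u_i\ge\max(b+u)-\Delta\}.$$

Here $\max$ denotes the largest component. A scalar added to a vector is added to every component, and adding a scalar to $u$ changes neither set. If $u-t\le v\le u$, then

$$\mathcal A(v,\Delta)\subseteq\mathcal A(u,\Delta+t),\qquad\mathcal B(v,\Delta)\subseteq\mathcal B(u,\Delta+t).\tag{8}$$

We assume that a procedure TEST is available which satisfies

$$\mathcal A(u,1)\subseteq\mathrm{TEST}(u),\qquad\mathcal B(u,1)\cap\mathrm{TEST}(u)=\emptyset.\tag{9}$$

The aim is to replace the tolerance 1 by a large one.

The recursive procedure $\mathrm{SEP}(u,\Delta,p,q,k)$ receives a vector $u$, a power of two $\Delta$, a *level* $k\ge0$, and positive weight vectors $p,q$ with

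$$p_iq_i\,(5/4)^k>1,\qquad i=1,\dots,N.\tag{10}$$

We write $p(S):=\sum_{i\in S}p_i$. Within a call of SEP, put $\delta:=\Delta/32$. The following subroutine is used for vectors $u^+\ge u^-$ whose components differ by multiples of $\delta$.

**Subroutine** $\mathrm{SWEEP}(u^+,u^-,p',q')$

Step 0: Set $v:=u^+$.

Step 1: Compute $P:=\mathrm{SEP}(v,\delta,p',q',k-1)$.

Step 2: If some $i\notin P$ has $v_i>u_i^-$, decrease the first such $v_i$ by $\delta$ and go to Step 1. Otherwise return $v$.

**Algorithm 1** $\mathrm{SEP}(u,\Delta,p,q,k)$

Step 0: If $k=0$, return $\{i:p_i\le1\}$. If $\Delta\le1$, return $\mathrm{TEST}(u)$.

Step 1: Compute
$$u^1:=\mathrm{SWEEP}(u,u-3\Delta,\tfrac54p,q),\qquad X:=\{i:u_i^1\ge u_i-\Delta\}.$$

Step 2: Compute
$$u^2:=\mathrm{SWEEP}(u,u-3\Delta,p,\tfrac54q),\qquad Y:=\{i:u_i^2\le u_i-2\Delta\}.$$

Step 3: Compute
$$u^3:=\mathrm{SWEEP}(u^1,u^2-3\Delta,\tfrac54p,\tfrac54q),\qquad P':=\mathrm{SEP}(u^3,\Delta/2,p,q,k).$$

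Step 4: Set
$$(\tilde p_i,\tilde q_i):=\begin{cases}(p_i/2,\ 3q_i),&i\in P',\\(3p_i,\ q_i/2),&i\notin P'.\end{cases}$$

Step 5: Compute $P'':=\mathrm{SEP}(u,\Delta,\tilde p,\tilde q,k-1)$ and return $X\cup(P''\setminus Y)$.

Every recursive call satisfies (10). Only one of them has level $k$, and it has half the tolerance.

**Proposition 3** *If (9) holds, the set $P$ returned by Algorithm 1 satisfies*

$$p(\mathcal A(u,12\Delta))\le1\ \Longrightarrow\ \mathcal A(u,\Delta)\subseteq P,\tag{11}$$

$$q(\mathcal B(u,12\Delta))\le1\ \Longrightarrow\ \mathcal B(u,\Delta)\cap P=\emptyset.\tag{12}$$

*Whatever TEST returns, a call with $\Delta\le2^j$, $j\ge1$, leads to at most $(390Nj)^k$ calls of SEP in total.*

*Proof* We use induction on $k$ and, for fixed $k$, on $\Delta$. For $k=0$, (11) is immediate. So is (12), since $q_i\le1$ implies $p_i>1$ by (10). For $k>0$ and $\Delta\le1$, both statements follow from (9).

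Let $k>0$ and $\Delta>1$, and put $\beta:=13\delta<\Delta/2$. We first show that the result $v$ of a sweep satisfies

$$p'(\mathcal A(v,\beta))>1\quad\text{or}\quad\max(a-v)=\max(a-u^+),\tag{13}$$

$$q'(\mathcal B(v,\beta))>1\quad\text{or}\quad\max(b+v)=\max(b+u^-).\tag{14}$$

No component of $a-v$ decreases during the sweep. Suppose that the maximum increases at some step. Consider the last such step, in which component $i$ of the current vector $v'$ is lowered. Then $i\in\mathcal A(v',\delta)$, although $i$ is not in the set returned by SEP. By (11) at level $k-1$, we have $p'(\mathcal A(v',12\delta))>1$. The maximum increases by at most $\delta$ and then stays constant, so $\mathcal A(v',12\delta)\subseteq\mathcal A(v,\beta)$. This proves (13).

If $q'(\mathcal B(v,\beta))\le1$, then (12) applies to the last call of the sweep. An index $i$ maximizing $b_i+v_i$ is therefore not in the returned set. Since the sweep stops, $v_i=u_i^-$. Together with $v\ge u^-$ this proves (14).

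The second alternative of (13) gives $\mathcal A(u^+,\beta)\subseteq\mathcal A(v,\beta)$, and that of (14) gives $\mathcal B(u^-,\beta)\subseteq\mathcal B(v,\beta)$. For the third sweep we conclude that

$$\begin{aligned}p(\mathcal A(u^1,\beta))>\tfrac45\ &\Longrightarrow\ p(\mathcal A(u^3,\beta))>\tfrac45,\\q(\mathcal B(u^2,\beta))>\tfrac45\ &\Longrightarrow\ q(\mathcal B(u^3,\beta))>\tfrac45.\end{aligned}\tag{15}$$

For the first two sweeps, where $u^+=u$ and $u^-=u-3\Delta$, the second alternatives of (13) and (14) imply, respectively,

$$v_i\ge u_i-\Delta\quad\text{for all }i\in\mathcal A(u,\Delta),\tag{16}$$

$$v_i\le u_i-2\Delta\quad\text{for all }i\in\mathcal B(u,\Delta).\tag{17}$$

Note also that $u^1,u^2,u^3$ lie between $u-6\Delta$ and $u$.

To prove (11), put $S:=\mathcal A(u,12\Delta)$ and assume $p(S)\le1$. By (8), $\mathcal A(u^2,\beta)\subseteq S$, so the first alternative of (13) is excluded for the second sweep. By (16), $\mathcal A(u,\Delta)\cap Y=\emptyset$.

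If $p(\mathcal A(u^1,\beta))\le4/5$, then (16) also holds for the first sweep, and $\mathcal A(u,\Delta)\subseteq X\subseteq P$. Otherwise $p(\mathcal A(u^3,\beta))>4/5$ by (15). Since $\mathcal A(u^3,6\Delta)\subseteq S$ by (8), the induction hypothesis applies to the call that produces $P'$. It gives $\mathcal A(u^3,\beta)\subseteq P'\cap S$. Hence $p(S\setminus P')<1/5$ and

$$\tilde p(S)=\tfrac12p(S)+\tfrac52p(S\setminus P')\le1.$$

The induction hypothesis for Step 5 now yields $\mathcal A(u,\Delta)\subseteq P''$. Since $\mathcal A(u,\Delta)$ misses $Y$, (11) follows.

To prove (12), put $S:=\mathcal B(u,12\Delta)$ and assume $q(S)\le1$. By (8) and (14), (17) holds for the first sweep. Thus $\mathcal B(u,\Delta)\cap X=\emptyset$.

If $q(\mathcal B(u^2,\beta))\le4/5$, then (17) also holds for the second sweep, and $\mathcal B(u,\Delta)\subseteq Y$. Otherwise $q(\mathcal B(u^3,\beta))>4/5$ by (15), and the induction hypothesis gives $\mathcal B(u^3,\beta)\subseteq S\setminus P'$. Then

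$$\tilde q(S)=\tfrac12q(S)+\tfrac52q(S\cap P')\le1,$$

and so $\mathcal B(u,\Delta)\cap P''=\emptyset$. In both cases (12) follows.

It remains to count the calls. The three sweeps make at most $96N+1$, $96N+1$ and $192N+1$ calls. With Step 5, there are at most $388N$ direct calls of level $k-1$. Let $T(k,j)$ be the largest total number of calls for level $k$ and $\Delta\le2^j$. Then $T(0,j)=T(k,0)=1$ and

$$T(k,j)\le1+T(k,j-1)+388N\,T(k-1,j).$$

Summing over $j$ gives $T(k,j)\le390Nj\,T(k-1,j)$. □

Let $R\ge2$ be a power of two. By a *search with range $R$* we mean the call of SEP with $u=0$, $\Delta=R$, $p_i=q_i=1/N$ and the least $k$ satisfying (10). Since $k=O(\log N)$, it makes $(N\log R)^{O(\log N)}$ calls. Whenever a recursive call changes $u$, it changes it by at most $6\Delta$ and at least halves $\Delta$. The arguments of TEST therefore have components that are multiples of $1/16$ of modulus at most $12R$. The weights are products of $O(\log N)$ short rational factors.

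The hypotheses of (11) and (12) hold automatically for a search. Suppose that (9) holds, and that any two finite components of $a$, and any two of $b$, differ by at most $R$. Then the result contains every $i$ with $a_i$ finite and no $i$ with $b_i$ finite.

*Remark 1* Take $a=\log x^*$ and $b=\log y^*$, componentwise, with $\log0=-\infty$. Proposition 2, applied to $\lfloor u\rfloor$, provides a test satisfying (9). Hence (3) is solved with $(N\log R)^{O(\log N)}$ operations if all ratios of positive components of $x^*$ are known to be at most $2^R$. For real data, however, $R$ cannot be bounded in terms of $N$.

## 4 Modifications that remove the dependence on the data

Let $G=(g_1,\dots,g_r)$ be a list of positive numbers with $g_1=2$, and put $\gamma:=(\log g_1,\dots,\log g_r)$. Call $g>0$ *regular* with respect to $G$ if

$$|\log g-\langle e,\gamma\rangle|\le1\quad\text{for some }e\in\{-1,0,1\}^r.$$

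We first solve (3) when all positive components of $x^*$ are regular. The vectors $e$ need not be known.

Following Frank and Tardos (1987), we write

$$\gamma=\sum_{t=1}^\kappa\lambda_tv^t,\qquad\lambda_{t+1}|v^{t+1}|_\infty\le\frac{\lambda_t}{4r^2N},\tag{18}$$

where $\kappa\le r$, the $v^t$ are nonzero integer vectors, and the $\lambda_t$ are positive logarithmic numbers. We check that their construction can be carried out with our operations.

Put $\tau:=1/(8r^2N)$ and $d_{\max}:=2^{r^2}\tau^{-r}$. For a rational $\hat w\in R^r$, the algorithm of Lenstra et al. (1982, Proposition 1.39) finds in polynomial time an integer $d$ with $1\le d\le d_{\max}$ and an integer vector $v$ with $|d\hat w-v|_\infty\le\tau$.

Start with $w=\gamma$. While $w\ne0$, approximate $w/|w|_\infty$ by bisection within $\tau/d_{\max}$, and apply this algorithm to the approximation. With $\lambda:=|w|_\infty/d$ we get $|w-\lambda v|_\infty\le2\tau\lambda$. Since $2\tau<1$, we have $w_i=\lambda v_i$ whenever $w_i$ is $0$ or $\pm|w|_\infty$, and also $\lambda|v|_\infty=|w|_\infty$. Record $\lambda$ and $v$, and replace $w$ by $w-\lambda v$, which has smaller support.

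After at most $r$ rounds we have (18). Each round increases the lengths of the rational coefficients by $O(\log d_{\max})$. So the number of operations, the lengths of the $v^t$ and the sizes of the $\lambda_t$ are polynomial in $r$ and $N$.

Define

$$\mathcal D:=\{\xi\in\mathbb Z^\kappa:|\xi_t|\le2r|v^t|_\infty\text{ for all }t\},\qquad B:=1+2rN\max_t|v^t|_\infty,$$

$$\operatorname{val}(\xi):=\sum_t\lambda_t\xi_t,\qquad\operatorname{code}(\xi):=\sum_tB^{\kappa+1-t}\xi_t.$$

If $\xi$ is a sum of at most $N$ members of $\mathcal D$, then

$$\operatorname{sign}\operatorname{val}(\xi)=\operatorname{sign}\operatorname{code}(\xi).\tag{19}$$

Indeed, both signs equal that of the first nonzero component $\xi_t$. For val, the later terms add up to at most $\lambda_t/2$ in modulus, by (18). For code, all components have modulus at most $B-1$. Since $\mathcal D=-\mathcal D$ and $N\ge2$, both functions order $\mathcal D$ lexicographically.

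The search will run on the codes, which are integers of polynomial length. Its queries are translated into true scalings as follows.

**Algorithm 2** Given $M$, $h$ and the list $G$.

Step 0: If $\nu=0$ or $h=0$, return the zero solution. Otherwise compute (18), and let $R$ be the least power of two with $R\ge B^{\kappa+1}$.

Step 1: Perform a search with range $R$, evaluating $\mathrm{TEST}(w)$ in three stages.

- For $i\ne j$, find by bisection the lexicographically largest $\xi^{ij}\in\mathcal D$ with $\operatorname{code}(\xi^{ij})\le w_j-w_i+1$, if there is one.
- Find logarithmic numbers $u_1,\dots,u_N$ with
$$u_j-u_i\ge\operatorname{val}(\xi^{ij})\quad\text{whenever }\xi^{ij}\text{ exists}.\tag{20}$$
- Return the set given by Proposition 2 for $u$.

Step 2: Solve (6) for the set $P$ found by the search. If the result is nonnegative, return it. Otherwise report failure.

**Proposition 4** *Algorithm 2 uses $(N+r)^{O(\log N)}$ operations, and any vector that it returns solves (3). It does not fail if all positive components of $x^*$ are regular.*

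*Proof* We first solve (20). Regard $\operatorname{val}(\xi^{ij})$ as the length of an arc from $i$ to $j$. Along a simple cycle, the codes of the $\xi^{ij}$ add up to at most $N<B$. Their sum is a multiple of $B$, so it is nonpositive. By (19), the cycle has nonpositive length. We may thus take for $u_j$ the greatest length of a path ending in $j$, the empty path included.

The Bellman–Ford method finds these lengths with polynomially many sign tests of polynomial size. Since $\log R$ is polynomial in $N+r$, the operation count follows from Propositions 2 and 3. A nonnegative solution of (6) clearly solves (3).

Now assume regularity. For $x_i^*>0$, choose $e^i\in\{-1,0,1\}^r$ with $|\log x_i^*-\langle e^i,\gamma\rangle|\le1$, and put

$$\zeta^i:=(\langle e^i,v^1\rangle,\dots,\langle e^i,v^\kappa\rangle),\qquad a_i:=\operatorname{code}(\zeta^i).$$

Then $\operatorname{val}(\zeta^i)=\langle e^i,\gamma\rangle$. For $x_i^*=0$ put $a_i:=-\infty$. Define $b$ from $y^*$ in the same way. All differences $\zeta^j-\zeta^i$ lie in $\mathcal D$, so the finite components of $a$ differ by at most $R$. The same holds for $b$.

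We verify (9). Let $i\in\mathcal A(w,1)$ and let $j\ne i$ satisfy $x_j^*>0$. Then $\operatorname{code}(\zeta^j-\zeta^i)\le w_j-w_i+1$. Hence $\xi^{ij}$ exists and

$$\operatorname{val}(\zeta^j-\zeta^i)\le\operatorname{val}(\xi^{ij})\le u_j-u_i.$$

It follows that $\log x_j^*-u_j\le\log x_i^*-u_i+2$ for all $j$. By Proposition 2(a), $i\in\mathrm{TEST}(w)$.

For $i\in\mathcal B(w,1)$, the same argument with $\xi^{ji}$ gives $\log y_j^*+u_j\le\log y_i^*+u_i+2$ for all $j$. By Proposition 2(b), $i\notin\mathrm{TEST}(w)$. Thus the search returns a set satisfying (5). □

A failure of Algorithm 2 shows that some component of the solution is not regular. The next proposition limits how often a new component of this kind can turn up. Its proof is a pigeonhole argument in the manner of Siegel's lemma. The empty minor is taken to be 1.

**Proposition 5** *There is a number $\rho=O(\nu^2\log2\nu)$, depending only on $\nu$, with the following property. Let $c_1,\dots,c_\rho$ be positive numbers, each of which is, up to sign, a quotient of two minors of the matrix $(M,h)$. Then, for some $t$ and some $e_1,\dots,e_{t-1}\in\{-1,0,1\}$,*

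$$\Big|\log c_t-\sum_{j<t}e_j\log c_j\Big|\le1.$$

*Proof* Regard the $\nu^2+\nu$ entries of $(M,h)$ as indeterminates. Then $c_t$ is the value of $P_t/Q_t$ at the data, where $P_t$ and $Q_t$ are integer polynomials of degree at most $\nu$, and the moduli of the coefficients of each add up to at most $\nu!$. For $S\subseteq\{1,\dots,\rho\}$ put

$$F_S:=\prod_{t\in S}P_t\prod_{t\notin S}Q_t,\qquad c_S:=\prod_{t\in S}c_t.$$

There are $2^{2^\rho}$ families $\mathcal S$ of such sets. Each sum $\sum_{S\in\mathcal S}F_S$ is determined by $(\rho\nu+1)^{\nu^2+\nu}$ integer coefficients of modulus at most $(2\,\nu!)^\rho$. Each coefficient thus has at most $2^{3\rho\nu^2}$ possible values. Choose $\rho=O(\nu^2\log2\nu)$ such that

$$2^\rho>3\rho\nu^2(\rho\nu+1)^{\nu^2+\nu}.$$

Then two different families have the same sum. Subtract the two sums, insert the data and divide by $\prod_tQ_t$. This gives a relation $\sum\pm c_S=0$ over a nonempty family of distinct sets $S$.

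If any two of these $c_S$ differed by a factor greater than 2, the largest would exceed the sum of the others. So there are sets $S\ne S'$ with $|\log c_S-\log c_{S'}|\le1$. Take for $t$ the largest index in their symmetric difference. □

To learn from a failure, we need the solution of the problem on which it occurred. We obtain it by passing to subproblems. This way of producing counterexamples is familiar from learning theory; compare Bshouty et al. (1996).

For $0\le j\le\nu$ and $J\subseteq\{j+1,\dots,\nu\}$, let $\Pi(j,J)$ be the problem

$$s=M\alpha+h,\qquad\alpha_i\ge0,\ \ s_i\ge0,\ \ \alpha_is_i=0\quad(i\le j),$$

$$s_i=0\quad(i\in J),\qquad\alpha_i=0\quad(i>j,\ i\notin J).$$

Thus (3) is $\Pi(\nu,\emptyset)$. Eliminating the variables with index greater than $j$ turns $\Pi(j,J)$ into a problem of type (3) of order $j$. Its matrix is a Schur complement in a principal submatrix of $M$, and is therefore positive definite. Hence $\Pi(j,J)$ has a unique solution, and Algorithm 2 can be applied to it. The solution satisfies a system (6). By Cramer's rule, its components are, up to sign, quotients of minors of the original matrix $(M,h)$.

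For $j\ge1$, call $\Pi(j-1,J)$ and $\Pi(j-1,J\cup\{j\})$ the *children* of $\Pi(j,J)$. The solution of $\Pi(j,J)$ has $\alpha_j=0$ or $s_j=0$. It is therefore the solution of one of the children.

**Algorithm 3** Given $M$ and $h$.

Step 0: Set $G:=(2)$.

Step 1: Set $\Pi:=\Pi(\nu,\emptyset)$ and apply Algorithm 2 to $\Pi$. If it succeeds, return the solution and stop.

Step 2: Apply Algorithm 2 to both children of $\Pi$. If it fails on a child, replace $\Pi$ by that child and repeat Step 2.

Step 3: Of the two solutions just found, select one that solves $\Pi=\Pi(j,J)$. Append the positive numbers among its components $\alpha_i,s_i$, $i\le j$, to $G$, and go to Step 1.

**Theorem 1** *Let $M$ be positive definite of order $\nu\ge2$. Algorithm 3 finds the solution of (3) with $\nu^{O(\log\nu)}$ operations.*

*Proof* Whenever Step 2 is entered, Algorithm 2 has failed on the current problem with the current list. It cannot fail for $j=0$, so the children exist. Step 3 is therefore reached after at most $2\nu+1$ calls of Algorithm 2.

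By Proposition 4, at least one of the numbers appended in Step 3 is not regular with respect to the old list. Select one such number at each visit to Step 3. Each selected number is irregular with respect to a list that contains all the earlier ones. By Proposition 5, there are fewer than $\rho$ visits.

Thus the list never has more than $1+\nu\rho$ entries, and Algorithm 2 is called at most $(2\nu+1)\rho$ times. By Proposition 4, each call takes $\nu^{O(\log\nu)}$ operations. □

## 5 Semidefinite matrices and applications

**Theorem 2** *There is a deterministic algorithm which, for any real positive semidefinite matrix $M$ of order $\nu\ge2$ and any $h\in R^\nu$, finds a solution of (3) or decides that none exists, using $\nu^{O(\log\nu)}$ operations. For rational data, given by numerators and denominators, the same bound can be achieved with all numbers of length polynomial in the length of the input.*

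*Proof* For $\varepsilon>0$, let $(\alpha(\varepsilon),s(\varepsilon))$ solve (3) with the matrix $M+\varepsilon\,\mathrm{Id}$. If the original problem has a solution $(\alpha^*,s^*)$, then

$$0\le\langle\alpha(\varepsilon)-\alpha^*,\ s(\varepsilon)-\varepsilon\alpha(\varepsilon)-s^*\rangle\le-\varepsilon\langle\alpha(\varepsilon)-\alpha^*,\alpha(\varepsilon)\rangle.$$

Hence $|\alpha(\varepsilon)|\le|\alpha^*|$. Conversely, a finite limit of $\alpha(\varepsilon)$ for $\varepsilon\downarrow0$ solves (3). So it suffices to find a set $I$ for which the perturbed system (6) gives $\alpha(\varepsilon)$ for all small $\varepsilon$. Then $\alpha(\varepsilon)$ is a known rational function. Its limit is a solution if it is finite, and otherwise there is no solution.

To find $I$, we run Algorithm 3 with a symbolic $\varepsilon$. The algorithm uses the data in only two ways. All its other work is with rational numbers of length polynomial in $\nu$.

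First, it computes the data of the subproblems, the matrices $H$, their Schur complements and factors, the vectors $L^Ty^0$ and solutions of (6), and it tests the signs of these numbers. Each of them arises from the input by a bounded number of rounds of forming sums, products, quotients and determinants. It is thus a quotient of integer polynomials in the data, with degrees and coefficient lengths polynomial in $\nu$. With division-free determinants (Berkowitz 1984), numerator and denominator can be computed as polynomials in $\varepsilon$ at polynomial cost, and the intermediate results obey bounds of the same kind. The lowest nonzero coefficients give the sign for small $\varepsilon$.

Second, it tests the signs of expressions

$$\varphi(\varepsilon)=\sum_je_j\log g_j(\varepsilon),$$

where the $g_j$ are positive rational functions of the kind just described, or rational constants. Let $c_j\varepsilon^{k_j}$ be the leading term of $g_j$ at zero. Then

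$$\varphi(\varepsilon)=\Big(\sum_je_jk_j\Big)\log\varepsilon+\sum_je_j\log c_j+o(1).$$

The two sums determine the sign unless both vanish. In that case $\varphi(\varepsilon)\to0$, and the sign is that of $\varphi'=\sum_je_jg_j'/g_j$ for small $\varepsilon>0$. This derivative is a rational function of polynomial degree.

Every test is thus decided at polynomial cost. Any finite initial part of the symbolic run agrees with the actual run for all sufficiently small $\varepsilon$. Theorem 1 now proves the first assertion.

For rational data, we may assume that all entries are integers. Let $U$ be the larger of 2 and their largest modulus. Only the powers formed in the sign tests of section 2 can become long. There is a polynomial $\pi$ such that their integer exponents have modulus at most $2^{\pi(\nu)}$. Square the number 2 repeatedly, at most $\pi(\nu)$ times, and stop as soon as $U$ is exceeded.

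If $U$ is never exceeded, then $2^{\pi(\nu)}\le\log U$. All powers then have length polynomial in the length of the input, and we use the algorithm above.

Otherwise we obtain $j\le\pi(\nu)$ with $\log U<2^j\le2\log U$. Put $l:=3\nu^22^j$ and $\varepsilon_0:=2^{-l-1}$. Each minor of $(M+\varepsilon\,\mathrm{Id},h)$ is an integer polynomial in $\varepsilon$ whose coefficients have total modulus at most $\nu!(2U)^\nu\le2^l$. If it is not identically zero, it has constant sign on $(0,\varepsilon_0]$, and its modulus at $\varepsilon_0$ lies between $\varepsilon_0^\nu/2$ and $2^l$.

Hence a set $I$ that is correct at $\varepsilon_0$ is correct for all smaller $\varepsilon$. We find it by Remark 1 with $R=O(\nu l)$. Here $\log R$ is polynomial in $\nu$, and $R$ is polynomial in the length of the input. The scale factors $2^{\lfloor u_i\rfloor}$ are formed explicitly with $O(\log R)$ operations and have length $O(R)$. All scaled numbers are then rational numbers of polynomial length and can be compared directly. □

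**Corollary** *A linear or convex quadratic program with real data and a total of $\nu$ variables and constraints can be solved, or shown to have no optimal solution, deterministically with $\nu^{O(\log\nu)}$ operations. Problem (1) with convex quadratic $f$ can be solved with $m^{O(\log m)}+O(mn(m+n))$ operations.*

*Proof* Split free variables, write equations as pairs of inequalities, and apply Theorem 2 to (4). For problem (1), the coefficients of $f(Z\alpha)$ are computed with $O(mn(m+n))$ operations. □

*Remark 2* When $m$ is much larger than $n$, random sampling improves the bound. Let $f$ be strictly convex. The minimizer $x$ on the hull of a subset of the points is unique and is supported by at most $n+1$ of them. A further point $z$ improves it exactly when $\langle\nabla f(x),z-x\rangle<0$. So (1) is an LP-type problem of combinatorial dimension at most $n+1$. The reweighting method of Clarkson (1995; see Gärtner and Welzl 1996) solves such a problem in an expected $O(n\log m)$ rounds. Each round consists of $m$ tests of this kind and one subproblem on $O(n^2)$ points. With the Corollary, the expected number of operations is

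$$O(n^2m\log m)+n^{O(\log n)}\log m.$$

*Remark 3* The constants in the exponents are large, and we have made no numerical experiments. Nonquadratic functions $f$ are not covered. The factor $\log\nu$ in the exponent comes only from the number of levels in Algorithm 1. A polynomial procedure for the search problem of section 3 would therefore give a strongly polynomial algorithm for (1) and for linear programming. We leave open whether such a procedure exists.

## References

Allamigeon X, Benchimol P, Gaubert S, Joswig M (2014) Combinatorial simplex algorithms can solve mean payoff games. SIAM J Optim 24:2096–2117

Berkowitz SJ (1984) On computing the determinant in small parallel time using a small number of processors. Inform Process Lett 18:147–150

Botkin ND, Stoer J (2005) Minimization of convex functions on the convex hull of a point set. Math Meth Oper Res 62:167–185

Bshouty NH, Cleve R, Gavaldà R, Kannan S, Tamon C (1996) Oracles and queries that are sufficient for exact learning. J Comput System Sci 52:421–433

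Bunch JR, Parlett BN (1971) Direct methods for solving symmetric indefinite systems of linear equations. SIAM J Numer Anal 8:639–655

Chan TM (2018) Improved deterministic algorithms for linear programming in low dimensions. ACM Trans Algorithms 14(3), Article 30

Chubanov S (2015) A polynomial projection algorithm for linear feasibility problems. Math Programming 153:687–713

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42:488–499

Cottle RW, Pang J-S, Stone RE (1992) The linear complementarity problem. Academic Press, Boston

Dadush D, Koh ZK, Natura B, Olver N, Végh LA (2026) Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073

De Loera JA, Haddock J, Rademacher L (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J Comput 49:138–169

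Disser Y, Mosis N (2026) Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680

Frank A, Tardos É (1987) An application of simultaneous diophantine approximation in combinatorial optimization. Combinatorica 7:49–65

Gärtner B (1995) A subexponential algorithm for abstract optimization problems. SIAM J Comput 24:1018–1035

Gärtner B, Welzl E (1996) Linear programming: randomization and abstract frameworks. In: Proc STACS 96, Lecture Notes in Computer Science 1046, pp 669–687

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Kalai G (1992) A subexponential randomized simplex algorithm. In: Proc 24th ACM Symposium on Theory of Computing, pp 475–482

Kozlov MK, Tarasov SP, Khachiyan LG (1979) Polynomial solvability of convex quadratic programming. Soviet Math Dokl 20:1108–1111

Lenstra AK, Lenstra HW, Lovász L (1982) Factoring polynomials with rational coefficients. Math Ann 261:515–534

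Matoušek J, Sharir M, Welzl E (1996) A subexponential bound for linear programming. Algorithmica 16:498–516

OpenAI (2026) Deterministic quasi-polynomial-time mean-payoff games. Preprint

Parys P (2019) Parity games: Zielonka's algorithm in quasi-polynomial time. In: Proc MFCS 2019, LIPIcs 138, Article 10

Smale S (1998) Mathematical problems for the next century. Math Intelligencer 20(2):7–15

Tardos É (1986) A strongly polynomial algorithm to solve combinatorial linear programs. Oper Res 34:250–256

Vavasis SA, Ye Y (1996) A primal-dual interior point method whose running time depends only on the constraint matrix. Math Programming 74:79–120
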